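# The Schur Complement Matrix in Semidefinite Programming: Asymptotic Spectra, Conditioning and a Lower Bound for Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Schur complement matrix of primal-dual interior-point methods is studied on the central path of a semidefinite program (SDP). Only strict primal and dual feasibility and linear independence of the constraints are assumed. The $m$ eigenvalues of this matrix have orders $\mu^{1-2a_1},\dots,\mu^{1-2a_m}$ as $\mu\to0$, and the lists that occur are determined exactly: every $a_k$ lies in $[0,1]$, and every $a_k$ in $(0,1)$ is the midpoint of two distinct members of $\{0,a_1,\dots,a_m\}$. A finer classification is given for each matrix order $n$. For a nonzero right-hand side, the condition number is therefore either bounded or of order $\mu^{-\theta}$ with $1\le\theta\le2$. Every rational $\theta$ in this interval occurs, but only finitely many occur for a given $m$. The midpoint rule is extended to hyperbolic programs with bounded sublevel sets. It follows that, for rational $\alpha\in(0,1)$ with reduced denominator $q$, the least dimension of a spectrahedron projecting onto the region under the graph of $x^\alpha$ is $1+\lceil\log_2q\rceil$, however large the matrices may be.

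## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $X\bullet Z=\mathbf{tr}\,XZ$. Given $b\in\mathbb R^m$ and $C,A_1,\dots,A_m\in\mathcal S^n$, we study the pair of semidefinite programs

$$\min\{C\bullet X:\ A_k\bullet X=b_k,\ k=1,\dots,m,\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ Z=C-\sum_{k=1}^m y_kA_k\succeq0\Big\}.$$

Every SDP in Sections 1–4 is subject to two assumptions.

**Assumption 1.** Both programs are strictly feasible.

**Assumption 2.** The space $\mathcal L$ spanned by $A_1,\dots,A_m$ has dimension $m\ge1$.

For each $\mu>0$ there is then exactly one feasible triple $(X^\mu,y^\mu,Z^\mu)$ with $X^\mu Z^\mu=\mu I$. These triples form the *central path*. On this path the $XZ$, $XZ+ZX$ and Nesterov-Todd methods all factor the same *Schur complement* matrix $\mathbf M^\mu$, whose entries are

$$\mathbf M^\mu_{kl}=\mu\ \mathbf{tr}\big((Z^\mu)^{-1}A_k(Z^\mu)^{-1}A_l\big).\tag{1}$$

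Alizadeh, Haeberly and Overton [AHO96, Theorems 2 and 3] found the rank of $\lim\mu\mathbf M^\mu$ under a dual nondegeneracy condition. With a further rank condition, they bounded the condition number of $\mathbf M^\mu$ below by a multiple of $1/\mu$. We ask how far this analysis can be taken: which orders of growth can the eigenvalues of $\mathbf M^\mu$ have? We answer this for every $n$ and $m$, without nondegeneracy or strict complementarity.

Under strict complementarity, the eigenvalues of $X^\mu$ and $Z^\mu$ have orders $1$ and $\mu$ [LSZ98]. The resulting structure of $\mathbf M^\mu$ was used for preconditioning in [TK02]. Without strict complementarity, a class of problems with the additional order $\sqrt\mu$ was analyzed in [CFM05]. General estimates have been obtained from the singularity degree [Stu00, SWW21] and from Puiseux expansions [BM22, MST26], which we also use. Related rational exponents, derived from $2\times2$ minors, appear in the study of large solutions in [PT24]. To our knowledge, the possible spectra of $\mathbf M^\mu$ have not been classified before.

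Our answer is expressed through a real version of the mediated sets of Reznick [Rez89]. Such sets underlie the usual representations of rational powers by second-order cones [BN01, MVYK13]. Wang [Wan24] made this connection explicit and found optimal representations within a restricted class of second-order cone systems. We show that mediated sets are forced in every semidefinite or hyperbolic representation. This gives a lower bound on the number of variables, with no limit on the order of the matrices. The lower bounds surveyed in [FGP+22] concern instead the order of the matrices or of their blocks.

Section 2 puts the central path in a normal form. Section 3 classifies the spectra, and Section 4 draws the consequences for the condition number. Section 5 extends the midpoint rule to hyperbolic programs. Section 6 proves the lower bound for reformulations. Two elementary facts about mediated sets are in the Appendix.

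Regarding notation, $f\asymp g$ means that $f/g$ stays between two positive constants as $\mu\to0$. The constants may depend on the problem data. A prime denotes differentiation with respect to $\mu$, and the superscript $\mu$ is often dropped.

## 2 The Central Path in a Fixed Basis

In this section we show that a single change of basis, independent of $\mu$, separates all the scales of the central path.

The path is smooth and semialgebraic. A semialgebraic function of $\mu>0$ has a convergent Puiseux expansion near zero [BCR98]. Hence a positive one has order $\mu^\gamma$ for some rational $\gamma$. A bounded one converges as $\mu\to0$, and $\mu$ times its derivative tends to zero.

**Lemma 1** *Let $H(\mu)\succ0$, $0<\mu\le1$, be differentiable and semialgebraic, with $-\beta H\preceq\mu H'\preceq\beta H$ for some constant $\beta$. Then there are a nonsingular matrix $P$ and a matrix $\Gamma=\mathbf{Diag}(\gamma_i)$, both independent of $\mu$, such that, with $D=\mathbf{Diag}(\mu^{\gamma_i/2})$,*

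$$D^{-1}P^THPD^{-1}\to G\succ0,\qquad D^{-1}P^T(\mu H')PD^{-1}\to\tfrac12(\Gamma G+G\Gamma).$$

*In particular, the eigenvalues of $H$ have orders $\mu^{\gamma_i}$.*

**Proof:** For $v\ne0$, define $\gamma(v)$ by $v^THv\asymp\mu^{\gamma(v)}$. By the triangle inequality, the sets $\{v:\gamma(v)\ge s\}\cup\{0\}$ are nested subspaces. Choose a basis of the smallest nonzero one and extend it through the others in turn. Let the basis vectors be the columns of $P$, and let $\gamma_i$ be their exponents. By construction, a nonzero combination of columns with a common exponent $s$ again has exponent $s$.

The positive definite matrix $G(\mu)=D^{-1}P^THPD^{-1}$ has bounded diagonal. So it converges to some $G\succeq0$, and $\mu G'(\mu)\to0$. Differentiating $P^THP=DG(\mu)D$ gives the second limit, and therefore

$$\beta G-\tfrac12(\Gamma G+G\Gamma)\succeq0.$$

If $Gv=0$, the quadratic form of this semidefinite matrix vanishes at $v$. The matrix then annihilates $v$, so $G\Gamma v=0$. Thus the null space of $G$ is invariant under $\Gamma$.

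If this null space were nonzero, it would contain an eigenvector $v$ of $\Gamma$, say with eigenvalue $s$. Then $(Pv)^TH(Pv)=o(\mu^s)$, contrary to the choice of $P$. So $G\succ0$. The last assertion follows from the minimax principle. $\square$

Lemma 1 applies to $Z^\mu$. Indeed, $Z'\in\mathcal L$, while

$$X'=Z^{-1}-Z^{-1}(\mu Z')Z^{-1}\in\mathcal L^\perp.\tag{2}$$

So $T=Z^{-1/2}(\mu Z')Z^{-1/2}$ satisfies $T\bullet(I-T)=0$, which gives $\|T\|_F\le\sqrt n$.

Replacing $C$ and $A_k$ by $P^TCP$ and $P^TA_kP$ changes neither $\mathbf M^\mu$ nor the orders of the eigenvalues of $Z^\mu$. We may therefore take $P=I$. Denote the exponents by $c_1,\dots,c_n$, so that $D=\mathbf{Diag}(\mu^{c_i/2})$.

Let $\mathcal V_s$ consist of the symmetric matrices supported on the positions $(i,j)$ with $c_i+c_j=2s$. These subspaces decompose $\mathcal S^n$ orthogonally. Write $Y_s$ for the component of $Y$ in $\mathcal V_s$, so that $DY_sD=\mu^sY_s$. Lemma 1 and (2) give

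$$D^{-1}ZD^{-1}\to G\succ0,\qquad D^{-1}(\mu Z')D^{-1}\to\sum_s s\,G_s,\qquad DX'D\to\sum_s(1-s)\,(G^{-1})_s.\tag{3}$$

**Theorem 1** *There are numbers $a_1,\dots,a_m$ and a nonsingular matrix $R$, independent of $\mu$, such that*

$$\mathbf{Diag}(\mu^{a_k-1/2})\ R^T\mathbf M^\mu R\ \mathbf{Diag}(\mu^{a_k-1/2})$$

*converges to a positive definite matrix. In particular, the eigenvalues of $\mathbf M^\mu$ have orders $\mu^{1-2a_k}$.*

**Proof:** Call the nonzero component $Y_s$ with largest $s$ the *leading part* of $Y$. By Gauss elimination, $\mathcal L$ has a basis whose leading parts are linearly independent. Let $R$ be the corresponding change of basis, and call the new basis $A_1,\dots,A_m$ again. If $\bar A_k\in\mathcal V_{a_k}$ is the leading part of $A_k$, then

$$\mu^{a_k}D^{-1}A_kD^{-1}\to\bar A_k.\tag{4}$$

By (1) and (3), the $(k,l)$ entry of the scaled matrix tends to $\mathbf{tr}(G^{-1}\bar A_kG^{-1}\bar A_l)$. The limit is the Gram matrix of the linearly independent matrices $G^{-1/2}\bar A_kG^{-1/2}$. $\square$

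Thus the ill-conditioning can always be removed by a fixed recombination of the constraints followed by diagonal scaling. This is an existence statement; we give no method for computing $R$.

## 3 The Possible Spectra

We call $c_1,\dots,c_n$ the *slack exponents* of the SDP and $a_1,\dots,a_m$ its *Schur exponents*. For any two lists of these lengths, put

$$N_s=\#\{(i,j):\ i\le j,\ c_i+c_j=2s\},\qquad m_s=\#\{k:\ a_k=s\}.$$

Note that $N_s=\dim\mathcal V_s$.

**Definition 1.** A finite set $S\subset\mathbb R$ is *mediated* if every member other than $0$ and $1$ is the midpoint of two distinct members of $S$. The members other than $0$ and $1$ are called *interior*.

The extreme members of a finite set are not midpoints. Hence a mediated set lies in $[0,1]$, and it contains both $0$ and $1$ if it has more than one member.

**Theorem 2** *Real numbers $c_1,\dots,c_n$ and $a_1,\dots,a_m$ are the slack and Schur exponents of an SDP satisfying Assumptions 1 and 2 if and only if the following hold:*

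1. *the set $S=\{c_1,\dots,c_n\}$ is mediated;*
2. *$m_s\le N_s$ for every real $s$;*
3. *$m_s\ge1$ for $s\in S\setminus\{0\}$, and $m_s\le N_s-1$ for $s\in S\setminus\{1\}$.*

**Proof:** We first prove necessity. Let $\bar{\mathcal L}_s\subseteq\mathcal V_s$ be spanned by the leading parts $\bar A_k$ with $a_k=s$. It has dimension $m_s$, which proves condition 2.

By (4), the subspace $D^{-1}\mathcal LD^{-1}$ converges to $\bigoplus_s\bar{\mathcal L}_s$. This moving subspace contains $D^{-1}(\mu Z')D^{-1}$ and is orthogonal to $DX'D$. Taking limits with (3) and separating components, we obtain

$$G_s\in\bar{\mathcal L}_s\quad(s\ne0),\qquad (G^{-1})_s\perp\bar{\mathcal L}_s\quad(s\ne1).\tag{5}$$

For $s\in S$, both $G_s$ and $(G^{-1})_s$ have a positive diagonal entry. So (5) proves condition 3.

Now let $s\in S\setminus\{0,1\}$. By (5), $G_s\bullet(G^{-1})_s=0$. If $s$ were not the midpoint of two distinct members of $S$, then $\mathcal V_s$ would consist of the matrices supported on the diagonal block $\{i:c_i=s\}$. On that block $G$ and $G^{-1}$ are positive definite, so the inner product would be positive. This proves condition 1.

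For sufficiency, we construct an SDP. Define $\mathcal V_s$ and $D$ from the given $c_i$. Let $I_s$ be the diagonal matrix with ones where $c_i=s$ and zeros elsewhere. For each interior $s\in S$, choose indices $i,j$ with $c_i\ne c_j$ and $c_i+c_j=2s$. Let $E_s\in\mathcal V_s$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. With $\epsilon=1/(2n)$, put

$$U_s=I_s+\epsilon E_s,\qquad W_s=I_s-\frac{\mathbf{tr}\,I_s}{2\epsilon}E_s,$$

so that $U_s\bullet W_s=0$. For $s=0,1$, put $U_s=W_s=I_s$.

Conditions 2 and 3 allow us to choose subspaces $\mathcal L_s\subseteq\mathcal V_s$ of dimension $m_s$ such that

$$U_s\in\mathcal L_s\quad(s\in S\setminus\{0\}),\qquad W_s\perp\mathcal L_s\quad(s\in S\setminus\{1\}).$$

Let $\mathcal L=\bigoplus_s\mathcal L_s$, take a basis with $A_k\in\mathcal L_{a_k}$, and set $C=I_0$ and $b_k=A_k\bullet I_1$. The linear constraints of the SDP are then $Z\in I_0+\mathcal L$ and $X\in I_1+\mathcal L^\perp$. They are satisfied by

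$$Z=\sum_{s\in S}U_s,\qquad X=\sum_{s\in S}\tau^{s(1-s)}W_s\qquad(\tau>0).$$

Here $Z\succ0$ by diagonal dominance. When $X$ is scaled symmetrically to have unit diagonal, each nonzero off-diagonal entry becomes a constant times $\tau^{(c_i-c_j)^2/4}$, with $c_i\ne c_j$. So $X\succ0$ for small $\tau$, and both assumptions hold.

Finally, the map $Z\mapsto DZD$ preserves $I_0+\mathcal L$, and the map $X\mapsto\mu D^{-1}XD^{-1}$ preserves $I_1+\mathcal L^\perp$. By uniqueness, they carry the central point with parameter $1$ to the central point with parameter $\mu$. Therefore

$$Z^\mu=DZ^1D,\qquad \mathbf M^\mu_{kl}=\mu^{1-a_k-a_l}\,\mathbf M^1_{kl},$$

and the exponents are the prescribed ones. $\square$

Under strict complementarity the $c_i$ are $0$ or $1$, so the $a_k$ are $0$, $\frac12$ or $1$. Suppose that the primal solution has rank $r$ and that both nondegeneracy conditions of [AHO96] also hold. Then $m_1=r(r+1)/2$ and $m_0=0$, and $0\le m_{1/2}\le N_{1/2}$ becomes

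$$\frac{r(r+1)}2\le m\le\frac{r(r+1)}2+r(n-r).$$

These are the rank inequalities (32) of that paper.

The order $n$ can be eliminated from Theorem 2 altogether.

**Corollary 1** *Real numbers $a_1,\dots,a_m$ are the Schur exponents of an SDP of some order, satisfying Assumptions 1 and 2, if and only if $\{0,a_1,\dots,a_m\}$ is mediated.*

**Proof:** By condition 3, $S\subseteq\{0,a_1,\dots,a_m\}$. By condition 2, each $a_k$ either belongs to $S$ or is the midpoint of two distinct members of $S$. Condition 1 now gives necessity. For sufficiency, apply Theorem 2 to the list $(c_i)$ in which each member of $\{0,a_1,\dots,a_m\}$ is repeated $m+1$ times. $\square$

## 4 The Condition Number

Since every $a_k\le1$, the matrix $\mu\mathbf M^\mu$ is bounded. It therefore converges, and its limit has rank $m_1$. This limit decides whether $\mathbf M^\mu$ is ill-conditioned.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $b\ne0$. Then the condition number of $\mathbf M^\mu$ has order $\mu^{-\theta}$, where:*

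1. *$\theta=0$ if $\lim\mu\mathbf M^\mu$ is nonsingular, and $1\le\theta\le2$ otherwise;*
2. *$\theta/2$ is rational, with denominator at most $2^{m-1}$.*

*For each $m$, the largest value of $\theta$ below $2$ that occurs is $2-2^{2-m}$. Every rational $\theta\in[1,2]$ occurs for some $m$ and $n$.*

**Proof:** If no $c_i$ equals $1$, then all of them equal $0$. In that case $X^\mu\to0$, so $b=0$. Hence $1\in S$, and condition 3 of Theorem 2 gives $\max a_k=1$. Thus

$$\theta=2(1-a),\qquad a=\min_k a_k.$$

The limit of $\mu\mathbf M^\mu$ is nonsingular exactly when $a=1$. If $0<a<1$, Corollary 1 makes $a$ the midpoint of $0$ and a number not exceeding $1$, so $a\le\frac12$. This proves part 1.

The mediated set $\{0,a_1,\dots,a_m\}$ has at most $m-1$ interior members, so part 2 follows from Lemma 4 in the Appendix. In particular, $a>0$ implies $a\ge2^{1-m}$. Equality holds for the list $1,\frac12,\dots,2^{1-m}$.

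Given $0<j/q\le\frac12$, the set

$$S=\Big\{0,\ \frac jq,\ \frac{j+1}q,\ \dots,\ 1\Big\}$$

is mediated. Let the $c_i$ list $S$, and let the $a_k$ list $S\setminus\{0\}$. Theorem 2 gives an SDP with $\theta=2-2j/q$. For $\theta=2$, take $(c_i)=(0,0,1)$ and $(a_k)=(0,1)$. $\square$

For $m=2$, the possible values of $\theta$ are $0$, $1$ and $2$. The mediated sets with two interior members have interiors $\{\frac14,\frac12\}$, $\{\frac13,\frac23\}$ and $\{\frac12,\frac34\}$. So for $m=3$ the possible values are $0$, $1$, $\frac43$, $\frac32$ and $2$. Increasing $n$ produces no others. For instance, consider

$$\min\ y_3\quad\text{s.t.}\quad\begin{bmatrix}1&y_1/2\\y_1/2&y_2\end{bmatrix}\succeq0,\qquad\begin{bmatrix}y_1&y_2/2\\y_2/2&y_3\end{bmatrix}\succeq0.\tag{6}$$

This has the form constructed in Theorem 2, with $\epsilon=\frac12$. Its Schur complement has eigenvalues of orders $\mu^{1/3}$, $\mu^{-1/3}$ and $\mu^{-1}$.

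We can now compare Theorem 3 with the bound in [AHO96]. The hypotheses there are dual nondegeneracy and $m>r(r+1)/2>0$. They make $\lim\mu\mathbf M^\mu$ nonzero and singular. The proof given there estimates two remainder terms by $O(\mu)$, and this estimate can fail without strict complementarity: in (6) their sum has order at least $\mu^{2/3}$. Theorem 3 shows that the stated lower bound is nevertheless correct.

The examples at the end of our proof satisfy those same hypotheses, since they have $r=1$, $m\ge2$ and $I_1\in\mathcal L$. Under those hypotheses, therefore, the exponents that occur are exactly the rationals in $[1,2]$.

## 5 Hyperbolic Programs

The proof of Theorem 2 relies on the entries of a matrix. In this section we show, by a different argument, that the midpoint rule depends only on the fact that eigenvalues are real.

A homogeneous polynomial $p$ of degree $d$ on a real vector space $\mathcal V$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and

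$$p(\lambda e+z)=p(e)\prod_{i=1}^d(\lambda+\lambda_i(z))$$

with real *eigenvalues* $\lambda_i(z)$ for every $z$. Its cone $K$ consists of the vectors with nonnegative eigenvalues. We allow $d=0$, in which case $K=\mathcal V$. We use two known results.

- The cone $K$ is closed and convex. Its interior is the component of $\{p\ne0\}$ containing $e$. The polynomial is hyperbolic, with the same cone, with respect to each interior point [Går59].
- For any $u,w\in\mathcal V$ there are $U,W\in\mathcal S^d$ such that [HV07, LPR05]
$$p(\lambda e+su+tw)=p(e)\det(\lambda I+sU+tW)\quad\text{for all }\lambda,s,t.\tag{7}$$

By (7) and Weyl's inequality, adding $w$ to a vector moves each of its ordered eigenvalues by at most $\max_i|\lambda_i(w)|$. Call $w$ *null* if all its eigenvalues vanish. The null vectors form the subspace $K\cap(-K)$.

We also need the classical notion of localization [ABG70]. If $u\in K$ has $r$ nonzero eigenvalues, put

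$$p_u(w)=\lim_{s\to\infty}s^{-r}p(su+w).$$

In (7) we may take $U=\mathbf{Diag}(\Lambda,0)$ with $\Lambda\succ0$ of order $r$. Then

$$p_u(\lambda e+w)=p(e)\det\Lambda\ \det(\lambda I+W_{22}).\tag{8}$$

So $p_u$ is hyperbolic with respect to $e$, of degree $d-r$. Its cone $K_u$ contains $K$, and $u$ is null for $p_u$. Also $\operatorname{int}K_u=\operatorname{int}K+\mathbb Ru$, because $W_{22}\succ0$ exactly when $W+sU\succ0$ for some $s$.

Suppose now that $\mathcal V=\bigoplus_s\mathcal V_s$, and let $g_t$, for $t>0$, act on $\mathcal V_s$ as multiplication by $t^s$. Call $p$ *graded* if $p(g_tz)=t^Np(z)$ for some fixed $N$. Then $g_t$ preserves $K$, by connectedness. If $u\in K$ lies in a single $\mathcal V_s$, then $p_u$ is also graded.

Write $e=\sum_se_s$ with $e_s\in\mathcal V_s$. For graded $p$ with $d\ge1$, let $c$ be the largest $s$ for which $e_s$ is not null. Given $h\in\mathcal V_a$ with $a\ge c$, we have $\beta e\pm h\in K$ for large $\beta$. Apply $t^{-a}g_t$, discard the null components of $e$, and let $t\to\infty$. This shows that

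$$h\text{ is null if }a>c,\qquad\beta e_c\pm h\in K\text{ if }a=c.\tag{9}$$

In particular, $e_c\in K$, and localization at $e_c$ lowers the degree.

**Lemma 2** *Let $p$ be graded and hyperbolic with respect to $e$. If $\mathcal V_a\cap K$ contains a vector $h$ that is not null, then $e_a\ne0$.*

**Proof:** We use induction on $d$, the case $d=0$ being vacuous. By (9), $a\le c$, and the case $a=c$ is immediate. Let $a<c$ and $u=e_c$, so that $h\in K_u$.

Suppose $h$ is null for $p_u$. Take $w=h$ in (7). Then $W\succeq0$ and $W_{22}=0$, so $W_{12}=0$. Hence $\beta u-h\in K$ for large $\beta$. Applying $t^{-a}g_t$ and letting $t\to0$ gives $-h\in K$, a contradiction. So $h$ is not null for $p_u$, and the induction hypothesis applies to $p_u$. $\square$

**Lemma 3** *Let $p$ be graded and hyperbolic with respect to $e$. Suppose $a$ is not the midpoint of two distinct members of $\{s:e_s\ne0\}$. Then, for each $h\in\mathcal V_a$, we have $\beta e_a\pm h\in K$ for all large $\beta$.*

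**Proof:** We again use induction on $d$. The case $d=0$ is trivial, and (9) covers $a\ge c$. Let $a<c$ and $u=e_c$. By induction, $\beta e_a\pm h\in K_u$ for large $\beta$. It suffices to show that every $v\in\mathcal V_a\cap K_u$ lies in $K$.

Represent $u$ and $v$ by (7). In view of (8), an orthogonal change of basis gives

$$U=\begin{bmatrix}\Lambda&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad W=\begin{bmatrix}*&*&B\\ *&\Theta&0\\B^T&0&0\end{bmatrix},\qquad\Lambda\succ0,\quad\Theta\succ0.$$

Let the diagonal blocks have orders $r$, $l$ and $k$. The last two may be zero. If $B=0$, then $U+sW\succeq0$ for small $s>0$, so $u+sv\in K$. Applying $t^{-a}g_t$ and letting $t\to0$ gives $v\in K$, as required.

Suppose instead that $B\ne0$, and put $x(s)=s^{-2}u+s^{-1}v$. A congruence by $\mathbf{Diag}(sI,\sqrt s\,I,I)$ shows that, as $s\to0^+$,

$$s^{2r+l}\,p(x(s)+\lambda e)\ \to\ p(e)\det\Lambda\,\det\Theta\ \det(\lambda I-B^T\Lambda^{-1}B).\tag{10}$$

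So $k$ eigenvalues of $x(s)$ stay bounded. The others diverge, and their product has order $s^{-2r-l}$. Define

$$\hat p(w)=\lim_{s\to0^+}s^{2r+l}\,p(x(s)+w).$$

The expression under the limit is a Laurent polynomial in $s$, and Weyl's inequality shows that it is bounded as $s\to0^+$. So the limit exists and is a polynomial in $w$. The same inequality gives $\hat p(w)=O((1+\|w\|)^k)$.

Together with (10), this shows that $\hat p$ has degree $k$ and that its leading form is positive at $e$. For each $w$, the polynomial $\lambda\mapsto\hat p(w+\lambda e)$ is a nonzero limit of polynomials with real zeros, so its zeros are real. Therefore the homogenization

$$\tilde p(w,\tau)=\tau^k\hat p(w/\tau)$$

is hyperbolic with respect to $(e,0)$; the case $\tau=0$ follows by continuity. By (10), the eigenvalues of the vector $(0,-1)$ are those of $B^T\Lambda^{-1}B$. This vector thus lies in the cone of $\tilde p$ and is not null.

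Put $\gamma=2a-c$. Since $g_tx(s)=t^\gamma x(st^{a-c})$, we have $\hat p(t^{-\gamma}g_tw)=t^{N_1}\hat p(w)$ for some fixed $N_1$. So $\tilde p$ is graded when the coordinate $\tau$ is given weight $\gamma$. Lemma 2, applied to $\tilde p$ and $(0,-1)$, gives $e_\gamma\ne0$. But $a=(c+\gamma)/2$ and $\gamma\ne c$, contrary to the hypothesis. $\square$

We now return to central paths. A *hyperbolic set* of dimension $m$ is a set

$$\Omega=\{y\in\mathbb R^m:\ (1,y)\in K\},$$

where $K$ is the cone of a hyperbolic polynomial $p$ on $\mathbb R^{m+1}$ and some $(1,y)$ is interior to $K$. Its barrier is $f(y)=-\log p(1,y)$. If $\lambda_i$ are the eigenvalues of $(0,h)$ with respect to $(1,y)$, then [Gül97]

$$-\nabla f(y)^Th=\sum_i\lambda_i,\qquad\|h\|_y^2:=h^T\nabla^2f(y)h=\sum_i\lambda_i^2,\qquad|\nabla^3f(y)[h,v,v]|\le2\|h\|_y\|v\|_y^2.\tag{11}$$

Let $\ell$ be a linear function with bounded sublevel sets on $\Omega$. Then $\Omega$ contains no line, so $\nabla^2f\succ0$. The central path consists of the minimizers $y^\mu$ of $\ell/\mu+f$. For the dual SDP, $\mu\nabla^2f(y^\mu)$ is exactly $\mathbf M^\mu$.

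**Theorem 4** *Let $\Omega\subset\mathbb R^m$ be a hyperbolic set, and let $\ell$ be linear with bounded sublevel sets on $\Omega$. Place the origin at a minimizer of $\ell$ on $\Omega$. Then the eigenvalues of $\mu\nabla^2f(y^\mu)$ have orders $\mu^{1-2a_k}$, where $\{0,a_1,\dots,a_m\}$ is mediated. Moreover, for each nonzero linear function $\phi$ there is a $k$ such that*

$$\max\{|\phi(y)|:\ y\in\Omega,\ \ell(y)\le\mu\}\asymp\mu^{a_k}.\tag{12}$$

**Proof:** Put $H=\nabla^2f(y^\mu)$, and take all norms at $y^\mu$. Differentiating $\nabla f(y^\mu)=-\ell/\mu$ gives $H(\mu y')=-\nabla f(y^\mu)$. By (11), $\|\mu y'\|\le\sqrt d$, and hence $\pm\mu H'\preceq2\sqrt d\,H$. Lemma 1 now provides linear coordinates in which

$$g_\mu Hg_\mu\to G\succ0,\qquad g_\mu=\mathbf{Diag}(\mu^{a_1},\dots,\mu^{a_m}).\tag{13}$$

This defines the $a_k$ and gives the orders of the eigenvalues.

For $y\in\Omega$, the eigenvalues of $(1,y)$ with respect to $(1,y^\mu)$ are nonnegative, and their sum is $d+(\ell(y)-\ell(y^\mu))/\mu$. Taking $y=0$ gives $0\le\ell(y^\mu)\le d\mu$. It also follows that $\|y-y^\mu\|$ is bounded, uniformly in $\mu$, on

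$$\Omega_\mu=\{y\in\Omega:\ \ell(y)\le2d\mu\}.$$

Conversely, (11) shows that $\Omega_\mu$ contains the ellipsoid $\|y-y^\mu\|\le1$. Since $0\in\Omega_\mu$, (13) implies that the sets $g_\mu^{-1}\Omega_\mu$ are uniformly bounded and contain balls of a fixed radius. So the maximum of $|\phi|$ on $\Omega_\mu$ has order $\max_k|\phi_k|\mu^{a_k}$, which proves (12). Also, $g_\mu^{-1}y^\mu$ is bounded, so it converges to some $\bar y$.

Give the homogenizing coordinate weight $0$, put $e=(1,\bar y)$, and define

$$p_\mu(y_0,y)=p(y_0,g_\mu y)/p(1,y^\mu).$$

On the ellipsoid above we have $0\le p(1,y)/p(1,y^\mu)\le2^d$. Hence $p_\mu(1,\cdot)$ is uniformly bounded on a fixed ball about $\bar y$. The coefficients of $p_\mu$ are therefore bounded, and $p_\mu$ converges to a polynomial $\bar p$ with $\bar p(e)=1$.

By continuity of zeros, $\bar p$ is hyperbolic with respect to $e$. It is graded, since only monomials of one weight can have finite nonzero limiting coefficients. The Hessian of $-\log\bar p(1,\cdot)$ at $\bar y$ is $G$. The $k$th component of its gradient there is the finite limit of $-\ell_k\mu^{a_k-1}$, which is zero unless $a_k=1$.

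Suppose that $a=a_k\notin\{0,1\}$ is not the midpoint of two distinct members of $\{0,a_1,\dots,a_m\}$. Let $h$ be the $k$th coordinate vector. By Lemma 3, both vectors $\beta e_a\pm h$ lie in the cone of $\bar p$ for large $\beta$. Their homogenizing coordinates vanish because $a\ne0$. By (11), the eigenvalues of each sum to zero, because $a\ne1$. So all these eigenvalues vanish, and $G\succ0$ forces both vectors to be zero. This gives $h=0$, a contradiction. $\square$

By Corollary 1, every list allowed by Theorem 4 is already attained by an SDP. Hyperbolic programs in $m$ variables thus have exactly the same asymptotic spectra as SDPs with $m$ constraints.

## 6 The Number of Variables in a Reformulation

For rational $\alpha\in(0,1)$, consider the convex set

$$\Pi_\alpha=\{(x,w):\ x\ge0,\ 0\le w\le x^\alpha\}.$$

To use this constraint in an SDP, one writes $\Pi_\alpha$ as an affine image of a *spectrahedron*, that is, the solution set of a linear matrix inequality. We show that the number of variables cannot be reduced below the known logarithmic count by using larger matrices.

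Every nonempty spectrahedron is a hyperbolic set within its affine hull. To see this, remove the common null space of the feasible matrices and take the determinant.

**Theorem 5** *Let $\alpha\in(0,1)$ be rational, with reduced denominator $q$. Every hyperbolic set that maps affinely onto $\Pi_\alpha$ has dimension at least $1+\lceil\log_2q\rceil$. This dimension is attained by a spectrahedron with blocks of order at most two.*

**Proof:** An affine map $\pi$ of $\Omega$ onto $\Pi_\alpha$ satisfies $\pi(\operatorname{int}\Omega)=\operatorname{int}\Pi_\alpha$. Among all hyperbolic sets and affine maps with the latter property, choose a pair with least dimension $m$.

Suppose $\Omega$ has a recession direction $h\ne0$ along which $\pi$ is constant. Then $u=(0,h)\in K$. The hyperbolic set defined by $p_u$ has interior $\operatorname{int}\Omega+\mathbb Rh$. Its intersection with a hyperplane complementary to $h$ is a hyperbolic set of dimension $m-1$ whose interior has the same image. This contradicts minimality, so there is no such direction.

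Write $\pi=(\ell,\phi)$. Each sublevel set of $\ell$ on $\Omega$ has bounded image under $\pi$. By the preceding paragraph it has no recession direction, so it is bounded. Thus $\ell$ attains its infimum $0$, at a point that $\pi$ maps to $(0,0)$. Move the origin to this point, so that $\ell$ and $\phi$ are linear.

The left-hand side of (12) now equals $\mu^\alpha$. So $\alpha$ is an interior member of the mediated set $\{0,a_1,\dots,a_m\}$. This set must contain $1$, and hence has at most $m-1$ interior members. Lemma 4 gives $q\le2^{m-1}$, which is the lower bound.

The matching construction is known [MVYK13, Wan24]; we include it for completeness. By Lemma 5, there is a mediated set $S$ containing $\alpha$ with at most $\lceil\log_2q\rceil$ interior members. Introduce a variable $y_s$ for each $s\in S\setminus\{0\}$, and put $y_0=1$. For each interior $s$, choose $u<v$ in $S$ with $s=(u+v)/2$, and require

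$$\begin{bmatrix}y_u&y_s\\y_s&y_v\end{bmatrix}\succeq0.$$

Require also $y_1\ge0$ and $y_\alpha\ge0$, and project onto $(x,w)=(y_1,y_\alpha)$. Every point of $\Pi_\alpha$ is obtained by taking $y_s=w^{s/\alpha}$ for interior $s$.

Conversely, let $y$ be feasible with $x>0$. If $\max_s|y_s|/x^s$ exceeded $1$, the smallest $s$ attaining the maximum would be interior and would violate $y_s^2\le y_uy_v$. So $w\le x^\alpha$. The case $x=0$ follows because increasing $y_1$ preserves feasibility. $\square$

Every convex semialgebraic subset of the plane is a projection of a spectrahedron [Sch18]. Theorem 5 shows that no fixed number of auxiliary variables suffices for all of them, even when hyperbolic constraints of arbitrary degree are allowed.

## Appendix. Mediated Sets

The two lemmas below are essentially known; see [MVYK13, Wan24]. We prove them in the form used above.

**Lemma 4** *The members of a mediated set with $r$ interior members are rational, with a common denominator at most $2^r$.*

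**Proof:** We may assume $r\ge1$. Choose a midpoint relation for each interior member. The vector $s$ of interior members then satisfies $2(I-T)s=z$, where $z$ is integral and $T$ has entries in $\{0,\frac12\}$ and row sums at most one.

The matrix $T$ describes a random walk that stops at $0$ or $1$. From any state, successive downward moves reach $0$, so the spectral radius of $T$ is less than one. Hence

$$\det(I-T)=\exp\Big(-\sum_{k\ge1}\frac{\mathbf{tr}\,T^k}{k}\Big)\in(0,1].$$

The determinant of the integer matrix $2(I-T)$ is thus a positive integer not exceeding $2^r$. Cramer's rule completes the proof. $\square$

**Lemma 5** *If $\alpha=j/q\in(0,1)$ and $q\le2^r$, then $\alpha$ belongs to a mediated set with at most $r$ interior members.*

**Proof:** Place integer masses $q-j$, $j$ and $2^r-q$ at the points $0$, $1$ and $\alpha$. The total mass is $2^r$, and the center of mass is $\alpha$.

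Perform the following round $r$ times. There are at most three masses and their total is even, so either none or two are odd. If two are odd, remove the smaller amount from both and place the removed mass at their midpoint. There are still at most three masses, and all are now even. Halve them.

The center of mass never moves, and at the end a single unit of mass remains. So $\alpha$ is the midpoint created in the round in which the mass first becomes concentrated at one point. The midpoints created, together with $0$ and $1$, form the required set. $\square$
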